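# Ellipsoidal and Semidefinite Relaxations of the Stable Set Problem: Size Versus Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable set polytope of any graph on $n$ vertices lies in a single ellipsoid that overestimates every non-negative objective by a factor of at most $\sqrt n$. We study how far this factor can be reduced, for the worst graph, by an arbitrary semidefinite relaxation of size $2^r$. The relaxation may depend on the graph in any way, but not on the objective. For $r\ge(\log n)^2$ and $n/r\to\infty$, we prove that the best possible factor is
$$\sqrt{n/r}\;\cdot\;2^{-(\log (n/r))^{1/2+o(1)}}.$$
The lower bound holds for all $r\ge1$. Hence, in the worst case, one ellipsoid is within a factor $n^{o(1)}$ of every linear, second-order conic or semidefinite relaxation of size $2^{n^{o(1)}}$. The upper bound is attained by adding two rank inequalities to a Lasserre relaxation, and it fails for general independence systems.

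**Keywords:** stable set problem, ellipsoids, semidefinite programming, extended formulations.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. A subset of $V$ is *stable* if it spans no edge. For weights $w\in\mathbb R^V_+$, the *stable set problem* (SSP) asks for the largest weight $\alpha(G,w)$ of a stable set. Equivalently, one maximises $w\cdot x$ over $\mathrm{STAB}(G)$, the convex hull of the incidence vectors of the stable sets.

Exact methods for the SSP depend on relaxations that are both small and tight. Giandomenico, Letchford, Rossi & Smriglio [11] showed that, for one objective, a single ellipsoid can deliver the Lovász theta bound. They compute this ellipsoid once and reuse it throughout a branch-and-cut search. They also suggest that other ellipsoids, families of ellipsoids, or stronger semidefinite programs (SDPs) might do better.

This raises a basic question. Suppose that we may spend unlimited effort on building a relaxation of $\mathrm{STAB}(G)$, subject only to a limit on its size. How tight can it be for all non-negative objectives at once? By John's theorem, one ellipsoid achieves the factor $\sqrt n$. Since the SSP is hard to approximate within $n^{1-\epsilon}$ [13], hardness of approximation does not give the answer. The strongest published lower bounds that we know of concern constant factors [24].

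We answer the question, in the worst case over graphs, for SDPs of size $2^r$ with any number of additional variables. Let $N=n/r$ be larger than a suitable constant. We prove two results.

- For every $r\ge1$, there is a graph on which every such relaxation loses a factor of at least $\sqrt N\,2^{-O(\sqrt{\log N\log\log N})}$.
- For $r\ge(\log n)^2$, every graph has such a relaxation that loses a factor of at most $\sqrt N\,2^{-\Omega(\sqrt{\log N})}$.

So the exponent $1/2$ given by one ellipsoid cannot be improved at size $2^{n^{o(1)}}$, and beyond that the factor falls roughly as $1/\sqrt r$. The two bounds also locate the second-order term, up to a factor $O(\sqrt{\log\log N})$ in its exponent. This term is a real property of graphs: at size $n^{\log n}$, general independence systems allow only a polylogarithmic gain over one ellipsoid.

Section 2 recalls earlier work and the tools that we borrow. Section 3 states the main theorem, whose two halves are proved in Sections 4 and 5. Section 6 lists what remains open.

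## 2 Literature Review

Throughout, $\log$ is the binary logarithm. For $T\subseteq V$, we write $x(T)=\sum_{v\in T}x_v$, and $\alpha(T)$ is the stability number of the subgraph induced by $T$. We abbreviate "positive semidefinite" to "psd". Vectors carry the Euclidean norm and matrices the Frobenius norm.

### 2.1 Relaxations for a fixed graph

The theta number was introduced by Lovász [19]. Fujie & Tamura [10] described the associated convex body as an intersection of infinitely many ellipsoids, and the ellipsoid used in [11] is one of these. We allow arbitrary ellipsoids.

John [14] proved that every centrally symmetric convex body $B\subset\mathbb R^n$ admits an ellipsoid $\mathcal E$ with $B\subseteq\mathcal E\subseteq\sqrt n\,B$. Barvinok [3] showed that, for $k\le n$, such a body can be approximated within $O(\sqrt{n/k})$ by a polytope with $8\binom{n+k}{k}$ vertices or, dually, facets. Bazzi *et al.* [4], building on Feige & Jozeph [8], gave a linear relaxation of the SSP of size $O(n)$ that loses a factor $O(\sqrt n)$. Our upper bound uses a greedy partition into stable sets in the same spirit.

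### 2.2 Lower bounds on size

The study of size lower bounds goes back to Yannakakis [26]. Superpolynomial bounds for exact descriptions of $\mathrm{STAB}(G)$ were obtained in [9] for linear programs and in [18] for SDPs. Bazzi *et al.* [4] ruled out constant factors at polynomial size.

Recently, exponential or nearly exponential bounds for SDPs were proved for matching [23] and for constraint satisfaction [15]. Pelleriti & Pokutta [24] then showed that any fixed factor for the SSP requires size $2^{\Omega(n)}$ on some graphs.

Our lower bound takes two ideas from these papers. From Kothari & Lin [15] comes the use of noise to make psd factors close to squares of low degree. From [24] comes the use of a fixed linear system with bounded independence and a varying right-hand side. We prove the versions that we need, for arbitrary alphabets, from scratch. Our graphs are conflict graphs in the sense of Feige *et al.* [7], built from linear codes as in Tulsiani [25].

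### 2.3 The Lasserre hierarchy

Consider polynomials in variables $X_v$, $v\in V$, modulo the relations $X_v^2=X_v$ and $X_uX_v=0$ for $\{u,v\}\in E$. These are exactly the real functions on the stable sets. A *pseudo-expectation of level $t\ge1$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2t$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le t$.

The vectors $x$ with $x_v=\tilde{\mathbb E}[X_v]$ form the Lasserre relaxation $\mathrm{LAS}_t(G)$ [16, 17]. It contains $\mathrm{STAB}(G)$ and, for $t\le n$, is defined by one psd constraint of order at most $(en/t)^t$. Tulsiani [25] showed that its integrality gap can be $n/2^{O(\sqrt{\log n\log\log n})}$, even at level $2^{\Omega(\sqrt{\log n\log\log n})}$.

We will use three standard facts.

- **(L1)** We have $0\le x_v\le1$, and $x_u+x_v\le1$ for every edge. Indeed, $X_v$, $1-X_v$ and $1-X_u-X_v$ equal their own squares.
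- **(L2)** If $t\ge2$ and $x_u>0$, then $\tilde{\mathbb E}_u[f]=\tilde{\mathbb E}[X_uf]/x_u$ is a pseudo-expectation of level $t-1$. Indeed, $X_uf^2=(X_uf)^2$.
- **(L3)** If $\alpha(T)\le t$, then the restriction of $x$ to $T$ is a convex combination of stable subsets of $T$. Indeed, every polynomial in the variables of $T$ has degree at most $t$. The indicator functions of the stable subsets of $T$ equal their own squares and sum to $1$, so $\tilde{\mathbb E}$ assigns them a probability distribution.

We also need the following result.

**Theorem 1 (Motzkin & Straus [20])** *For every graph and every $y\in\mathbb R^V_+$,*
$$\sum_{v\in V}y_v^2+2\sum_{\{u,v\}\in E}y_uy_v\ \ge\ \frac{y(V)^2}{\alpha(V)}.$$

### 2.4 Functions on product spaces

Let $\Sigma$ be a set with $q\ge2$ elements, and give $\Sigma^m$ the uniform distribution. Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ of the real functions on $\Sigma$. A function $F$ on $\Sigma^m$ with values in a Euclidean space has an expansion
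$$F(b)=\sum_{\gamma\in\{0,\dots,q-1\}^m}\hat F(\gamma)\,\phi_\gamma(b),\qquad \phi_\gamma(b)=\prod_{i=1}^m\phi_{\gamma_i}(b_i).$$
The *degree* of the term indexed by $\gamma$ is the number $|\gamma|$ of non-zero entries of $\gamma$. We write $F^{\le d}$ for the sum of the terms of degree at most $d$. A function has degree at most $d$ exactly when it is a sum of functions of at most $d$ coordinates each.

The *noise operator* is defined by $\mathcal N_\eta F(b)=\mathbb E\,F(b')$. Here, independently for each $i$, we set $b'_i=b_i$ with probability $\eta$, and otherwise draw $b'_i$ uniformly.

**Theorem 2 (Bourgain [5]; see [22, Section 10.4])** *There is an absolute constant $B\ge1$ such that, for all $\Sigma$, $m$, $d$ and $F$,*
$$\big(\mathbb E\,\|F^{\le d}\|^6\big)^{1/6}\le B^d\,\big(\mathbb E\,\|F\|^6\big)^{1/6}.$$

The theorem is usually stated for real-valued functions. The version above follows by applying it to the inner product of $F$ with a standard Gaussian vector and averaging sixth powers.

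## 3 On the Best Possible Ratio

We first make the notions of size and strength precise.

**Definition 1** *A "relaxation of size $s$" of a polytope $P\subseteq\mathbb R^n_+$ is a set*
$$K=\{x\in\mathbb R^n:\ \exists\,y \text{ such that } (x,y)\in\mathcal A,\ A(x,y)\succeq0\}$$
*that contains $P$. Here $\mathcal A$ is an affine space and $A$ is an affine map into the symmetric matrices of order $s$. The "ratio" of $K$ is the least $\rho\in[1,\infty]$ such that*
$$\sup_{x\in K}w\cdot x\le\rho\,\max_{x\in P}w\cdot x\qquad(\forall w\in\mathbb R^n_+).$$

Sizes add when constraints are combined. A linear inequality has size $1$, a convex quadratic inequality in $k$ variables has size at most $k+1$, and a second-order cone of dimension $k$ has size at most $k$. So the quadratic, conic and linear formulations in [11] are all covered, as is any finite intersection of ellipsoids.

**Definition 2** *We let $\rho(n,r)$ be the infimum of the numbers $\rho$ such that, for every graph $G$ on $n$ vertices, $\mathrm{STAB}(G)$ has a relaxation of size at most $2^r$ and ratio at most $\rho$.*

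Projecting a relaxation for $G$ gives one for any induced subgraph, with the same size and no larger ratio. In particular, $\rho(n,r)$ is non-decreasing in $n$.

**Example 1:** The set of $x$ with $(|x_v|)_{v\in V}\in\mathrm{STAB}(G)$ is a centrally symmetric convex body. For $w\ge0$, the maximum of $w\cdot x$ over it is $\alpha(G,w)$. By John's theorem, $\mathrm{STAB}(G)$ therefore lies in one ellipsoid of ratio at most $\sqrt n$. $\square$

Our main result is the following.

**Theorem 3** *There are absolute constants $C$ and $N_0$ such that the following hold whenever $r\ge1$ and $N=n/r\ge N_0$.*

*(a) We have $\rho(n,r)\ge\sqrt N\;2^{-C\sqrt{\log N\log\log N}}$, even if only 0-1 weights are considered.*

*(b) If $r\ge(\log n)^2$, then $\rho(n,r)\le\sqrt N\;2^{-\sqrt{\log N}/9}$.*

Taking $r=n^{o(1)}$ in part (a) and comparing with Example 1, we obtain:

**Corollary 1** *Let $s(n)=2^{n^{o(1)}}$. There are graphs on $n$ vertices for which every relaxation of size at most $s(n)$ has ratio at least $n^{1/2-o(1)}$, whereas every graph has a single ellipsoid of ratio at most $n^{1/2}$.*

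## 4 Improving on the Ellipsoid

This section proves Theorem 3(b). Subsection 4.1 derives a non-linear inequality that is valid for the Lasserre relaxation. Subsection 4.2 combines it with two rank inequalities.

### 4.1 A power-sum inequality

By (L3), level $t$ enforces $x(T)\le\alpha(T)$ when $\alpha(T)\le t$. We show that a weaker inequality survives when $\alpha(T)$ is much larger than $t$. The proof conditions repeatedly while tracking a potential, a strategy used in [1, 2]. With the potential chosen here, Schur's product theorem makes the gain from each step exponential in the power $j$.

**Proposition 1** *Let $T\subseteq V$ be non-empty, and let $a=\alpha(T)$. Let $t\ge2$ and $j\ge2$ be integers with*
$$\Big(1+\frac{2^j}{16a}\Big)^{t-1}\ge\frac{|T|}{a}.\tag{1}$$
*Then every $x\in\mathrm{LAS}_t(G)$ satisfies $\sum_{v\in T}x_v^j\le2a$.*

**Proof.** For a pseudo-expectation $\tilde{\mathbb E}$, put $\Phi(\tilde{\mathbb E})=\sum_{v\in T}\tilde{\mathbb E}[X_v]^j$. We claim that, if $\tilde{\mathbb E}$ has level at least $2$ and $\Phi=\Phi(\tilde{\mathbb E})\ge2a$, then some $u\in T$ with $x_u>0$ satisfies
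$$\Phi(\tilde{\mathbb E}_u)\ge\Big(1+\frac{2^j}{16a}\Big)\Phi.\tag{2}$$
This suffices. If the proposition failed, we could apply the claim $t-1$ times. By (L2) and (1), we would reach a pseudo-expectation of level $1$ with potential at least $2|T|$, contradicting (L1).

To prove the claim, let $u$ and $v$ range over the vertices of $T$ on which $x$ is positive. Define a probability vector $\pi$ and a matrix $\Gamma$ by
$$\pi_v=\frac{x_v^j}{\Phi},\qquad \Gamma_{uv}=\tilde{\mathbb E}\Big[\Big(\frac{X_u}{x_u}-1\Big)\Big(\frac{X_v}{x_v}-1\Big)\Big]=\frac{\tilde{\mathbb E}[X_uX_v]}{x_ux_v}-1.$$
Then $\Gamma$ is psd, and $\tilde{\mathbb E}_u[X_v]=x_v(1+\Gamma_{uv})$. Writing $\mu_i=\sum_{u,v}\pi_u\pi_v(\Gamma_{uv})^i$, we get
$$\sum_u\pi_u\,\Phi(\tilde{\mathbb E}_u)\ \ge\ \Phi\sum_{u,v}\pi_u\pi_v(1+\Gamma_{uv})^j\ =\ \Phi\Big(1+\sum_{i=1}^j\binom ji\mu_i\Big).\tag{3}$$
Entrywise powers of a psd matrix are psd, so every $\mu_i$ is non-negative.

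By (L1), the vertices with $x_v>1/2$ form a stable set. They therefore contribute at most $a\le\Phi/2$ to $\Phi$. Hence the set $U=\{v\in T:0<x_v\le1/2\}$ has $\pi(U)\ge1/2$.

If $u,v\in U$ are adjacent, then $\Gamma_{uv}=-1$. If $u=v\in U$, then $\Gamma_{uv}=1/x_u-1\ge1$. By Theorem 1, the ordered pairs of these two kinds have total weight $\sum\pi_u\pi_v\ge1/(4a)$. So $\mu_i\ge1/(4a)$ for every even $i\ge2$.

The binomial coefficients for these $i$ sum to $2^{j-1}-1\ge2^{j-2}$. Inequality (2) now follows from (3). $\square$

### 4.2 Adding two rank inequalities

**Proposition 2** *Let $t$ be an integer, and put $M=n/t$ and $L=\log M$. Suppose that $M$ exceeds a suitable absolute constant and that $t\ge\sqrt L+1$. Then every graph on $n$ vertices has vertex sets $V_2$ and $V_3$ such that*
$$K=\{x\in\mathrm{LAS}_t(G):\ x(V_2)\le\alpha(V_2),\ x(V_3)\le\alpha(V_3)\}$$
*has ratio at most $1+4(1+\ln M)\sqrt M\,2^{-\sqrt L/8}$.*

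**Proof.** Put $g=2^{\sqrt L/8}$ and $\rho_0=\sqrt M/g\ge1$. Note that $n=t\rho_0^2g^2$.

Partition $V$ into classes by repeatedly removing a maximum stable set from what remains. Let $V_1$ be the union of the classes with more than $t\rho_0g^2$ vertices. Let $V_3$ be the union of those with at most $t\rho_0$ vertices, and let $V_2$ be the rest. Then $V_1$ consists of at most $\rho_0$ classes, and $V_2$ of at most $\rho_0g^2$ classes. Since each class was maximum when it was removed,
$$\alpha(V_2)\le t\rho_0g^2,\qquad\alpha(V_3)\le t\rho_0.$$

Fix $x\in K$. We first show that $x(T)\le2\rho_0a$ whenever $T$ lies in one of the three parts and $a=\alpha(T)$. Three cases are immediate.

- If $a\le t$, then $x(T)\le a$ by (L3).
- If $T\subseteq V_1$, then $x(T)\le|T|\le\rho_0a$.
- If $T\subseteq V_3$ and $a>t$, or if $T\subseteq V_2$ and $a\ge tg^2$, then the corresponding rank inequality gives $x(T)\le\rho_0a$.

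In the remaining case, $T\subseteq V_2$ and $t<a<tg^2$. Let $j=\lfloor2\sqrt L\rfloor$, so that $2^j\ge32Lg^22^{\sqrt L}$ when $M$ is large. Let $y=L/(t-1)\le\sqrt L$. Then
$$\frac{2^j}{16a}\ \ge\ \frac{2L}{t}\,2^{\sqrt L}\ \ge\ y\,2^y\ \ge\ 2^y-1.$$
The left-hand side of (1) is therefore at least $2^L=M\ge|T|/a$, and Proposition 1 applies. Using Hölder's inequality and $|T|\le\rho_0g^2a$, we obtain
$$x(T)\le|T|^{1-1/j}(2a)^{1/j}\le2a\,(\rho_0g^2)^{1-1/j}\le2\rho_0a.$$
The last step holds because $(\rho_0g^2)^{1/j}\ge M^{1/(2j)}\ge2^{\sqrt L/4}=g^2$.

Only the part in $V_2$ needed the factor $2$. Summing over the three parts gives
$$x(T)\le4\rho_0\,\alpha(T)\qquad(\forall T\subseteq V).\tag{4}$$

Now take $w\ge0$, scaled so that $\alpha(G,w)=1$. The set $T_\beta=\{v:w_v>\beta\}$ has $\alpha(T_\beta)\le\min\{n,1/\beta\}$. Apply (L3) to $T_{1/t}$, and (4) to the lower thresholds:
$$w\cdot x\ \le\sum_{v\in T_{1/t}}w_vx_v+\int_0^{1/t}x(T_\beta)\,d\beta\ \le\ 1+4\rho_0\int_0^{1/t}\min\{n,1/\beta\}\,d\beta.$$
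The last integral equals $1+\ln M$. $\square$

**Proof of Theorem 3(b).** Take $t=\lfloor r/(2\log N)\rfloor$. Since $r\ge(\log n)^2$ and $n\ge N\ge N_0$, we have $t\ge\sqrt{\log n}+1$ and $N\le M\le4N\log N$. So Proposition 2 applies. For large $N_0$, the size is at most $(eM)^t+2\le2^r$, and the ratio is
$$O\big(\sqrt N(\log N)^{3/2}\big)\,2^{-\sqrt{\log N}/8}\ \le\ \sqrt N\,2^{-\sqrt{\log N}/9}.\qquad\square$$

## 5 Limits to Improvement

This section proves Theorem 3(a). Subsection 5.1 turns a relaxation into a family of psd matrices, and Subsection 5.2 shows that noise makes such a family close to a square of low degree. Subsection 5.3 deduces a lower bound for general independence systems. Subsections 5.4 and 5.5 construct graphs to which it applies.

### 5.1 Factorising the slacks

The first lemma is the usual factorisation theorem [9, 12], followed by a rescaling in the spirit of [6].

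**Lemma 1** *Let $K$ be a relaxation of size $s$, and let $\mathcal X$ be a finite non-empty subset of $K$. There are psd matrices of a common order at most $s+1$, namely $P_x$ for each $x\in\mathcal X$ and $Q_f$ for each affine function $f$ that is non-negative on $K$, such that*
$$f(x)=P_x\bullet Q_f,\qquad\operatorname{Tr}P_x\le s+1,\qquad\operatorname{Tr}Q_f\le\max_{x\in\mathcal X}f(x).$$

**Proof.** Among the feasible matrices $A(x,y)$, choose one of maximum rank. Its range contains the range of every other feasible matrix. Add the linear equations expressing this to $\mathcal A$, and restrict all matrices to that range. The system is then strictly feasible.

By SDP duality, $f(x)=Q\bullet A(x,y)+\nu$ on $\mathcal A$, for some $Q\succeq0$ and $\nu\ge0$. Fix a feasible $y$ for each $x\in\mathcal X$, and put $P_x=\operatorname{Diag}(A(x,y),1)$ and $Q_f=\operatorname{Diag}(Q,\nu)$.

Next, restrict all matrices to the sum of the ranges of the $P_x$. Let $\bar P$ maximise the determinant over the convex hull of the $P_x$. Replace $P_x$ by $\bar P^{-1/2}P_x\bar P^{-1/2}$ and $Q_f$ by $\bar P^{1/2}Q_f\bar P^{1/2}$. The maximiser becomes $I$, and first-order optimality gives $\operatorname{Tr}(P_x-I)\le0$. Finally, $\operatorname{Tr}Q_f=I\bullet Q_f$ is a convex combination of the values $f(x)$. $\square$

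### 5.2 Smoothing psd-valued functions

We start with a single coordinate.

**Lemma 2** *Let $1<p\le2$, $\lambda\ge1$ and $\eta=(p-1)/(2\lambda^2)$. Let $X_\sigma$, for $\sigma\in\Sigma$, be psd matrices with mean $\bar X$. Define*
$$Y_\sigma=\big((1-\eta)\bar X+\eta X_\sigma\big)^{1/2},\qquad\bar Y=\mathbb E\,Y_\sigma,\qquad\Delta=\mathbb E\,(Y_\sigma-\bar Y)^2.$$
*Then $W=\bar Y^2+\lambda\Delta$ satisfies $\operatorname{Tr}W^p\le\mathbb E\operatorname{Tr}X_\sigma^p$.*

**Proof.** For $\xi>0$, we have $\xi^{p-1}\ge1+(p-1)\ln\xi$ and $\ln\xi\ge2-2/\sqrt\xi$. Hence
$$\xi^p-1-p(\xi-1)\ge(p-1)(\xi\ln\xi-\xi+1)\ge(p-1)(\sqrt\xi-1)^2.$$
By homogeneity and continuity, all $\xi,\zeta\ge0$ satisfy
$$\xi^p-\zeta^p-p\zeta^{p-1}(\xi-\zeta)\ge(p-1)\,\zeta^{p-1}(\sqrt\xi-\sqrt\zeta)^2.\tag{5}$$

For psd matrices $A$ and $A'$, put
$$\mathcal D(A,A')=\operatorname{Tr}A^p-\operatorname{Tr}A'^{\,p}-p\operatorname{Tr}\big(A'^{\,p-1}(A-A')\big).$$
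Let $(\xi_i,u_i)$ and $(\zeta_k,v_k)$ be orthonormal eigensystems of $A$ and $A'$. Multiply (5) for $\xi_i,\zeta_k$ by $(u_i\cdot v_k)^2$, and sum over $i$ and $k$. This gives
$$\mathcal D(A,A')\ge(p-1)\operatorname{Tr}\Big(A'^{\,p-1}\big(A^{1/2}-A'^{\,1/2}\big)^2\Big)\ge0.\tag{6}$$

The function $\mathcal D(\cdot,\bar X)$ is convex and vanishes at $\bar X$, so $\mathcal D(Y_\sigma^2,\bar X)\le\eta\,\mathcal D(X_\sigma,\bar X)$. Also,
$$\mathbb E\,(Y_\sigma-\bar X^{1/2})^2=\Delta+(\bar Y-\bar X^{1/2})^2\succeq\Delta.$$
Averaging (6) with $A=Y_\sigma^2$ and $A'=\bar X$ therefore yields
$$(p-1)\operatorname{Tr}(\bar X^{p-1}\Delta)\le\eta\,\big(\mathbb E\operatorname{Tr}X_\sigma^p-\operatorname{Tr}\bar X^p\big).\tag{7}$$

Since $\bar X=\bar Y^2+\Delta$, we have $W-\bar X=(\lambda-1)\Delta$ and $W\preceq\lambda\bar X$. The power $p-1\in(0,1]$ is operator monotone, so $W^{p-1}\preceq\lambda\bar X^{p-1}$. From $\mathcal D(\bar X,W)\ge0$, we get
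$$\operatorname{Tr}W^p-\operatorname{Tr}\bar X^p\le p(\lambda-1)\operatorname{Tr}(W^{p-1}\Delta)\le2\lambda^2\operatorname{Tr}(\bar X^{p-1}\Delta).$$
Combining this with (7) proves the lemma. $\square$

Put $\eta_0=1/(128B^{12})$, where $B$ is the constant of Theorem 2. In the next result, the alphabet size enters only through a logarithm.

**Proposition 3** *Let $1\le d\le m$ be integers, and let $\eta=\eta_0/\log(emq/d)$. Let $Q$ map $\Sigma^m$ to psd matrices of order $s$ and trace at most $\tau$. Then there is a matrix-valued function $R_0$ of degree at most $d$ such that*
$$\mathbb E\,\big\|\mathcal N_\eta Q-R_0^TR_0\big\|^2\le8\tau^2\sqrt s\;2^{-d}.$$

**Proof.** Put $\kappa=\log(emq/d)$, $p=1+1/\kappa$ and $\lambda=8B^6$. Then $p\le2$ and $\eta=(p-1)/(2\lambda^2)$, as Lemma 2 requires.

For a function $R$ whose values are matrices with $s$ columns, let $C_R$ be the matrix obtained by placing the blocks $\lambda^{|\gamma|/2}\hat R(\gamma)$ side by side. Keeping $p$, $\lambda$ and $\eta$ fixed, we show by induction on the number of coordinates that every psd-valued $Q$ admits such an $R$ with
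$$R^TR=\mathcal N_\eta Q,\qquad\operatorname{Tr}\,(C_R^TC_R)^p\le\mathbb E\operatorname{Tr}Q^p.\tag{8}$$

With no coordinates, take $R=Q^{1/2}$. For the inductive step, write $b=(b',\sigma)$ with $\sigma\in\Sigma$. Let $R_\sigma$ satisfy (8) for $Q(\cdot,\sigma)$, and put $X_\sigma=C_{R_\sigma}^TC_{R_\sigma}$. Let $\Psi(b')$ be the matrix obtained by stacking the blocks $\lambda^{-|\gamma|/2}\phi_\gamma(b')I_s$ vertically, so that $R_\sigma(b')=C_{R_\sigma}\Psi(b')$. With $Y_\sigma$ as in Lemma 2, define
$$R(b',\sigma)=Y_\sigma\Psi(b').$$
Then
$$R^TR=\Psi^T\big((1-\eta)\bar X+\eta X_\sigma\big)\Psi=\mathcal N_\eta Q.$$
Up to the order of its columns, $C_R=[\,\bar Y,\sqrt\lambda\,\hat Y_1,\dots,\sqrt\lambda\,\hat Y_{q-1}\,]$, where $\hat Y_i=\mathbb E\,\phi_i(\sigma)Y_\sigma$. By Parseval's identity, $C_RC_R^T=\bar Y^2+\lambda\Delta=W$. This matrix has the same non-zero eigenvalues as $C_R^TC_R$. So Lemma 2 and the induction hypothesis give (8).

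We now return to the given $Q$, for which $\operatorname{Tr}Q^p\le\tau^p$. For $i>d$, the blocks with $|\gamma|=i$ occupy at most $s\binom miq^i\le s2^{\kappa i}$ columns of $C_R$. Apply Hölder's inequality for traces to $C_R^TC_R$ and the projection onto these columns:
$$\lambda^i\sum_{|\gamma|=i}\|\hat R(\gamma)\|^2\le\tau\,(s2^{\kappa i})^{1-1/p}\le\tau s\,2^i.$$
Let $R_0=R^{\le d}$ and $u=\|R-R_0\|$. Summing over $i>d$ gives $\mathbb E\,u^2\le\tau s(2/\lambda)^d$.

Finally, put $v=\|R\|+\|R_0\|\ge u$. Since $\|R\|^2=\operatorname{Tr}\mathcal N_\eta Q\le\tau$, Theorem 2 gives $(\mathbb E\,v^6)^{1/6}\le2B^d\sqrt\tau$. Therefore
$$\mathbb E\,\|R^TR-R_0^TR_0\|^2\le\mathbb E\,u^2v^2\le\mathbb E\,uv^3\le(\mathbb E\,u^2)^{1/2}(\mathbb E\,v^6)^{1/2}\le8\tau^2\sqrt s\,\Big(B^3\sqrt{2/\lambda}\Big)^d.$$
By the choice of $\lambda$, the last bracket equals $1/2$. $\square$

### 5.3 A lower bound from bounded independence

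Let a ground set of $n$ elements be partitioned into classes $V_{i,\sigma}$, for $1\le i\le m$ and $\sigma\in\Sigma$. Let $(S_z)_{z\in Z}$ be a finite family of subsets, each having exactly one element in $\bigcup_\sigma V_{i,\sigma}$ for every $i$. Let $c(z)\in\Sigma^m$ record the classes of these $m$ elements. Let $P$ be the convex hull of the incidence vectors of all subsets of the sets $S_z$.

We call the family *$k$-wise uniform*, for $k\le m$, if any $k$ coordinates of $c(z)$ are uniform on $\Sigma^k$ when $z$ is uniform on $Z$.

**Theorem 4** *Suppose that the family is $4d$-wise uniform and that $n\le2^{d/10}$. Let $a$ be an integer with $a\ge6m/q$ and $a\ge2\log|Z|$. Then every relaxation of $P$ of size $s\le2^{d/10}-1$ has ratio at least*
$$\frac{\eta_0\,m}{2a\log(emq/d)},$$
*even if only 0-1 weights are considered.*

**Proof.** Let $\eta$ be as in Proposition 3, and put $\tau=\eta m/2$. The claimed bound is $\tau/a$, so we may assume that $\tau\ge1$.

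Let $\chi_z$ be the incidence vector of $S_z$. For $b\in\Sigma^m$, let $w(b)$ be the incidence vector of $\bigcup_iV_{i,b_i}$. Then $w(b)\cdot\chi_z$ counts the coordinates in which $b$ and $c(z)$ agree. Call $b$ *good* if this count is at most $a$ for every $z$. A uniformly random $b$ fails to be good with probability at most
$$|Z|\binom maq^{-a}\le|Z|\,2^{-a}\le\frac1{|Z|}\le2^{-4d},$$
where the last step uses $|Z|\ge q^{4d}$.

Let $K$ be a relaxation of size $s$. It suffices to find a good $b$ and a point $x\in K$ with $w(b)\cdot x>\tau$. Suppose that there are none. Lemma 1 then gives psd matrices $P_z$ and $Q(b)$ such that, for all $z$ and all good $b$,
$$P_z\bullet Q(b)=\tau-w(b)\cdot\chi_z,\qquad\operatorname{Tr}P_z\le s+1,\qquad\operatorname{Tr}Q(b)\le\tau.$$

Regard the triples $H_z=(P_z,\chi_z,-1)$ as vectors in a Euclidean space, and let $\Pi$ be the orthogonal projection onto their span. Put $F(b)=(Q(b),w(b),\tau)$ for good $b$. For the other $b$, put $Q(b)=0$ and $F(b)=0$. Then $\Pi F$ vanishes identically, and hence so does $\Pi\,\mathcal N_\eta F$.

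Apply Proposition 3 to $Q$, and define
$$F_0=(R_0^TR_0,\ \mathcal N_\eta w,\ \tau).$$
This function has degree at most $2d$. Put $D=2^{d/10}$. Since $\mathcal N_\eta$ does not increase mean squares,
$$\mathbb E_b\|\Pi F_0(b)\|^2\le\mathbb E_b\|F_0(b)-\mathcal N_\eta F(b)\|^2\le8\tau^2\sqrt{s+1}\;2^{-d}+(n+\tau^2)2^{-4d}\le10\tau^2D^{-9}.$$

The function $\|\Pi F_0\|^2$ has degree at most $4d$. Its mean over the strings $c(z)$ therefore equals its mean over $\Sigma^m$. So some $z$ has $\|\Pi F_0(c(z))\|^2\le10\tau^2D^{-9}$. We also have $\|H_z\|^2\le(s+1)^2+m+1\le2D^2$ and $D\ge2$. Hence
$$\langle H_z,F_0(c(z))\rangle=\langle H_z,\Pi F_0(c(z))\rangle\le\tau\sqrt{20D^{-7}}<\tau.\tag{9}$$

On the other hand, $P_z\bullet R_0^TR_0\ge0$ everywhere. Moreover, the noise keeps each coordinate of $c(z)$ with probability at least $\eta$, so $\chi_z\cdot\mathcal N_\eta w(c(z))\ge\eta m=2\tau$. Thus $\langle H_z,F_0(c(z))\rangle\ge\tau$, contradicting (9). $\square$

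**Example 2:** Let $q$ be a large power of two. Take the ground set $\mathbb F_q\times\mathbb F_q$ with singleton classes, so that $m=q$ and $n=q^2$. Let $d=20(\log n)^2$, and let the $S_z$ be the graphs of the polynomials of degree less than $4d$. By interpolation, this family is $4d$-wise uniform. Theorem 4, with $a=8d\log q$, shows that every relaxation of size $n^{\log n}$ has ratio $\Omega(\sqrt n/(\log n)^4)$. So Theorem 3(b) does not extend to general independence systems. $\square$

### 5.4 Hard graphs

Let $\mathbb F$ be a field whose order $f$ is a power of two, and let $2\le h<k\le f$. Let $H$ be a generator matrix of a Reed–Solomon code of length $k$ and dimension $k-h$ over $\mathbb F$. Every non-trivial linear combination of the rows of $H$ has at least $h+1$ non-zero entries.

Take a list of words $u^1,\dots,u^m\in\{1,\dots,\ell\}^k$. Its *conflict graph* has the $mf^k$ vertices $(i,y)$, where $1\le i\le m$ and $y\in\mathbb F^k$. Two vertices $(i,y)$ and $(i',y')$ are adjacent if some position $j$ has $u^i_j=u^{i'}_j$ and $y_j\ne y'_j$.

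Let $Z=\mathbb F^{k\times\ell}$. For $z\in Z$, define $z[i]\in\mathbb F^k$ by $z[i]_j=z_{j,u^i_j}$, and put
$$S_z=\{(i,z[i]):1\le i\le m\}.$$
A vertex prescribes $k$ entries of $z$, and two vertices are adjacent exactly when their prescriptions clash. So the stable sets are precisely the subsets of the sets $S_z$.

Put $\Sigma=\mathbb F^{k-h}$ and $V_{i,\sigma}=\{(i,y):Hy=\sigma\}$. We are now in the setting of Subsection 5.3, with
$$P=\mathrm{STAB}(G),\qquad q=f^{k-h},\qquad c(z)_i=Hz[i],\qquad\log|Z|=k\ell\log f.$$

**Definition 3** *A non-empty set $J\subseteq\{1,\dots,m\}$ is "tangled" if, for each $i\in J$, there are at least $h+1$ positions in which $u^i$ agrees with some $u^{i'}$ with $i'\in J\setminus\{i\}$.*

**Lemma 3** *If $4d\le m$ and no tangled set has at most $4d$ elements, then the family $(S_z)$ is $4d$-wise uniform.*

**Proof.** Otherwise, the linear map from $z$ to some $4d$ coordinates of $c(z)$ is not onto. So there are a non-empty set $J$ with $|J|\le4d$ and non-zero vectors $\nu_i$ such that $\sum_{i\in J}\nu_i^THz[i]=0$ for all $z$. Each term involves at least $h+1$ entries of $z$, and each of these entries must also occur in another term. Hence $J$ is tangled. $\square$

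**Lemma 4** *If $m=\ell q$ and $\ell\ge4d\,(9q2^k)^{2/(h-1)}$, then some list has no tangled set with at most $4d$ elements.*

**Proof.** Choose all letters independently and uniformly. Fix a set $J$ of size $g\le4d$, and reveal its words in order. Call a letter a *repeat* if an earlier word of $J$ has the same letter in the same position. Given the past, each letter is a repeat with probability at most $g/\ell$.

In any group of two or more equal letters in one position, at least half are repeats. So, if $J$ is tangled, it has at least $(h+1)g/2$ repeats. This happens with probability at most $2^{kg}(g/\ell)^{(h+1)g/2}$. Since $\binom mg\le(e\ell q/g)^g$, the expected number of tangled sets with at most $4d$ elements is at most
$$\sum_{g=1}^{4d}\Big(eq2^k(g/\ell)^{(h-1)/2}\Big)^g\le\sum_{g\ge1}(e/9)^g<1.\qquad\square$$

**Proof of Theorem 3(a).** Put $L=\log N$ and $\omega=\sqrt{L\log L}$. Let $f$ be the power of two in $[L,2L)$, and set
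$$d=\lceil10(r+\log n)\rceil,\qquad h=\Big\lceil\sqrt{L/\log L}\,\Big\rceil+1,\qquad\ell=4d\,\big\lceil N^{2/(h-1)}\big\rceil.$$
Since $\log n=\log r+L$, we have $d=O(rL)$. Hence $r\le\ell\le r\,2^{O(\omega)}$. Also $f^h=2^{O(\omega)}$.

Let $k$ be the largest integer with $\ell f^{2k-h}\le n$. Then $N2^{-O(\omega)}\le f^{2k-h}\le N$. It follows that $k=O(L/\log L)$, and that $q=f^{k-h}$ satisfies
$$\sqrt N\,2^{-O(\omega)}\le q\le\sqrt N.$$
For large $N_0$, we therefore have $h<k\le f$ and $9q2^k\le N$.

Lemmas 3 and 4, with $m=\ell q$, now give a conflict graph whose family $(S_z)$ is $4d$-wise uniform. It has $\ell f^{2k-h}\le n\le2^{d/10}$ vertices, and $2^r\le2^{d/10}-1$. Apply Theorem 4 with $a=2k\ell\log f$, which is at least $6\ell=6m/q$. Every relaxation of size at most $2^r$ has ratio at least
$$\frac{\eta_0\,q}{4k\,\log f\;\log(e\ell q^2/d)}\ \ge\ \sqrt N\,2^{-O(\omega)}.$$
Adding isolated vertices brings the number of vertices to exactly $n$. $\square$

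### 5.5 Explicit hard graphs

The graphs above are random. Near the ellipsoidal end of the trade-off, they can be replaced by explicit ones, using the polynomial designs of Nisan & Wigderson [21].

Fix an integer $D\ge5$, and put $h=D^3$ and $k=D^4$. Let $f\ge k$ be a power of two, and let $\ell=f^h$. Identify the letters with the elements of $\mathbb F_\ell$. As words, take the values of all polynomials over $\mathbb F_\ell$ of degree less than $D$, at $k$ fixed distinct points. Let $G_{D,f}$ be the resulting conflict graph. It has $n=\ell^Df^k=\ell^{2D}$ vertices.

**Theorem 5** *For fixed $D\ge5$ and all sufficiently large $f$, every relaxation of $\mathrm{STAB}(G_{D,f})$ of size at most $2^{n^{1/(3D^2)}}$ has ratio at least $n^{1/2-2/D}$.*

**Proof.** Put $d=\lfloor\ell^{1/D}/(8k)\rfloor$. We first count the tangled sets $J$ of size $g\le4d$.

Two distinct words agree in fewer than $D$ positions. So, for each word of $J$, we can greedily find $D^2$ other words of $J$ that agree with it in $D^2$ distinct positions, one position each. In a random ordering of $J$, fewer than $D$ of these precede the given word with probability $D/(D^2+1)<1/D$.

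Hence, in some ordering, all but at most $g/D$ of the words agree with earlier words in $D$ distinct positions. By interpolation, such a word is determined by $D$ pairs, each consisting of a position and an earlier word. Each of the remaining words has $\ell^D$ possibilities. The number of tangled sets of size $g$ is thus at most
$$2^g\,\ell^{\,g}\,(kg)^{Dg}\le(\ell^2/4)^g,$$
where we used $(kg)^D\le\ell/2^D$.

Now select $m=\ell^{D-2}$ of the $\ell^D$ words uniformly at random. A given set of $g$ words is selected with probability at most $\ell^{-2g}$. As $\sum_{g\ge1}4^{-g}<1$, some selection contains no tangled set with at most $4d$ elements.

The conflict graph of this selection is an induced subgraph of $G_{D,f}$. For fixed $D$, we have $d=\Theta(n^{1/(2D^2)})$. So, for large $f$, Lemma 3 and Theorem 4 apply with $q=\ell^{D-1}$ and $a=2k\ell\log f$. They give a ratio of $\Omega(\ell^{D-3}/(\log\ell)^2)$, which eventually exceeds $\ell^{D-4}=n^{1/2-2/D}$. $\square$

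## 6 Concluding Remarks

When one relaxation must serve all non-negative objectives on a graph, a single ellipsoid already attains the worst-case exponent of every SDP of size $2^{n^{o(1)}}$. For $r\ge(\log n)^2$ and large $n/r$, the Lasserre relaxation with two rank inequalities is nearly optimal, in the worst case, among all SDPs of size $2^r$. These are statements about size and not running time: finding the two rank inequalities as above requires solving stable set problems.

Several questions remain open.

- The second-order exponents in Theorem 3 differ by a factor of order $\sqrt{\log\log N}$. We do not know which is correct.
- Theorem 3(b) uses at least quasi-polynomial size and a large psd constraint. We do not know whether the same gain is possible at polynomial size, or with linear and convex quadratic constraints alone.
- Our lower bound treats a subproblem by giving weight zero to the deleted vertices. A branch-and-cut code can also fix variables, and can generate cuts that depend on the objective. Theorem 3 does not cover these operations.
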